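\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the Bingane--Audet bound on the perimeter of convex equilateral small polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polygon whose diameter is one is said to be small. For $n=2^s$ with $s\ge4$, Bingane and Audet found convex equilateral small $n$-gons whose perimeters fall short of Reinhardt's upper bound by $\pi^4/n^4+O(1/n^5)$. We give a short proof of their theorem that can be checked by hand. Convexity and diameter follow, for all these $n$ at once, from the order of the side directions, and the perimeter follows from the law of cosines in one triangle. With another choice of signs, the same argument gives a gap that decays faster than every power of $1/n$.
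\end{abstract}

\section{Introduction}

The \emph{diameter} of a polygon is the greatest distance between two of its points. A polygon is \emph{small} when this distance is one, and \emph{equilateral} when its sides share a common length. We write $L(\geo{P})$ for the perimeter of $\geo{P}$. By the work of Reinhardt~\cite{reinhardt}, Vincze~\cite{vincze}, and Datta~\cite{datta},
\begin{itemize}
\item no convex small $n$-gon has perimeter greater than $\ub{L}_n:=2n\sin\frac{\pi}{2n}$;
\item this bound is reached exactly when $n$ is not a power of $2$, and then only by equilateral polygons.
\end{itemize}

For $n=2^s$, the longest convex equilateral small $n$-gon is known for $n=4$, where it is the square, and for $n=8$, where it was found by Audet, Hansen, Messine, and Perron~\cite{ahmp}. In 2008, Mossinghoff~\cite{mossinghoff} gave convex equilateral small $n$-gons $\geo{M}_n$ with perimeter $\ub{L}_n-O(1/n^4)$ for all $s\ge4$. In 2021, Bingane and Audet improved on them as follows.

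\begin{theorem}[Bingane and Audet~\cite{ba}]\label{thm:main}
For each $n=2^s$ with $s\ge4$, there is a convex equilateral small $n$-gon $\geo{A}_n$ satisfying
\[
\ub{L}_n-L(\geo{A}_n)=\frac{\pi^4}{n^4}+O\left(\frac1{n^5}\right)
\qquad\text{and}\qquad
L(\geo{A}_n)-L(\geo{M}_n)=\frac{2\pi^4}{n^4}+O\left(\frac1{n^5}\right)>0.
\]
\end{theorem}

The proof in~\cite{ba}, which is the only one we know, computes vertex coordinates along a path of diameters and expands the root of a trigonometric equation in powers of $1/n$. It then expands one diagonal and one determinant to test smallness and convexity. These expansions concern large $n$ and are stated without derivation. For $n=16,32,64$, Ayala Hoffmann and Ayala Coppola~\cite{ayala} recently certified the polygons by interval arithmetic and showed that they are locally optimal.

We keep the polygons of Bingane and Audet and simplify the proof. Working with sides instead of vertices, we obtain a one-parameter family whose members are \emph{all} convex and small, so neither property has to be tested at the root. The intermediate value theorem selects an equilateral member. Its perimeter is read from the exact identity~\eqref{eq:key}, and no equation is solved by power series. The argument also gives a better family for large $n$, a possibility raised in~\cite[Section~4]{ba}.

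Section~\ref{sec:sides} explains how a polygon is recovered from its sides and recalls $\geo{M}_n$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The better family appears in Section~\ref{sec:improved}, and Section~\ref{sec:conclusion} concludes.

\section{Sides and diameters of convex polygons}\label{sec:sides}

We identify the plane with $\mathbb{C}$ and write $n=2m\ge16$. All implied constants are absolute.

Encoding small polygons by polynomials goes back to Reinhardt~\cite{reinhardt}. The description used here, by the difference body $\geo{P}-\geo{P}$ and a code of signs, is that of Mulansky and Potschka~\cite{mp}, who also observe that a symmetric code leaves one real closing condition. Guo and Luo~\cite{gl} use a reconstruction lemma of the following kind. We include a proof.

\begin{lemma}\label{lem:sides}
Let $w_{-m},\ldots,w_m\in\mathbb{C}$ with $w_{-m}=-w_m$. Assume that the vectors $e_j:=w_{j+1}-w_j$, $-m\le j<m$, are nonzero and have strictly increasing arguments in $(0,\pi)$. If $\sum_j\varepsilon_je_j=0$ with $\varepsilon_j=\pm1$, then the vectors $\varepsilon_je_j$ are the sides of a convex $n$-gon of diameter $\max_k|w_k|$.
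\end{lemma}

\begin{proof}
The vectors $\varepsilon_je_j$ are pairwise nonparallel and sum to zero. Laid end to end in order of argument, they therefore bound a convex $n$-gon. Its width in the direction of a unit vector $u$ is $\frac12\sum_j|\langle e_j,u\rangle|$, since the boundary covers the projection of the polygon twice. As
\[
2w_k=\sum_{j<k}e_j-\sum_{j\ge k}e_j,
\]
this width is at least $|\langle w_k,u\rangle|$ for every $k$. Equality holds for some $k$, because the sequence $\langle e_j,u\rangle$ changes sign at most once. The diameter is the largest width, hence equals $\max_k|w_k|$.
\end{proof}

For $0<t\le\pi/n$, put
\[
z:=e^{it},\qquad c:=|z-1|=2\sin\frac t2,\qquad h:=\frac\pi2-mt\in\left[0,\frac\pi2\right),
\]
so that $z^m=\sin h+i\cos h$. We take
\[
w_j:=z^j\quad(|j|<m),\qquad w_{\pm m}:=\pm ir,
\]
where $r$ is real; see Figure~\ref{fig}. A \emph{code} is a polynomial $E(z)=\sum_{j=0}^{m-1}\varepsilon_jz^j$ with $\varepsilon_j=\pm1$ and $\varepsilon_{m-1}=1$. We extend its signs by $\varepsilon_{-1-j}:=\varepsilon_j$. Since $e_{-1-j}=-\overline{e_j}$,
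\[
\sum_{j=-m}^{m-1}\varepsilon_je_j=2i\im\bigl((z-1)E(z)+ir-z^m\bigr).
\]
We make this sum vanish by setting
\begin{equation}\label{eq:r}
r:=\cos h-\rho,\qquad\text{where}\quad\rho:=\im\bigl((z-1)E(z)\bigr).
\end{equation}
Let $\geo{P}(E,t)$ be the polygon formed by the vectors $\varepsilon_je_j$ in order of argument. It has $n-2$ sides of length $c$ and two of length $b:=|e_{m-1}|$, where
\begin{equation}\label{eq:last}
e_{m-1}=(z^m-z^{m-1})-\sin h-i\rho.
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.4,baseline=0pt]
\foreach \j in {-7,...,7} {\draw[gray!60] (0,0) -- ({11.2455*\j}:1);}
\draw[thick] (0,-0.9919) \foreach \j in {-7,...,7} {-- ({11.2455*\j}:1)} -- (0,0.9919);
\draw[dotted] (0,-0.9919) node[left]{$-ir$} -- (0,0) node[left]{$0$} -- (0,0.9919) node[left]{$ir$};
\foreach \j/\sg in {0.5/-,1.5/+,2.5/+,3.5/-,4.5/+,5.5/-,6.5/-,7.5/+}
{\node at ({11.2455*\j}:1.09) {$\scriptstyle\sg$};
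 \node at ({-11.2455*\j}:1.09) {$\scriptstyle\sg$};}
\end{tikzpicture}
\hspace{2cm}
\begin{tikzpicture}[scale=2.4,baseline=1.2cm]
\draw[thick] (0,0)--(0.188,0.057)--(0.360,0.149)--(0.485,0.301)--(0.496,0.496)--(0.439,0.684)--(0.347,0.857)--(0.195,0.981)--(0,1)--(-0.195,0.981)--(-0.347,0.857)--(-0.439,0.684)--(-0.496,0.496)--(-0.485,0.301)--(-0.360,0.149)--(-0.188,0.057)--cycle;
\end{tikzpicture}
\caption{Case $n=16$: the points $w_j$ with the signs $\varepsilon_j$ (left), and the resulting polygon $\geo{A}_{16}$, turned so that its axis of symmetry is vertical (right)}
\label{fig}
\end{figure}

The polygons of Bingane and Audet come from repeating the block $({-}\,{+}\,{+}\,{-}\,{+}\,{-}\,{-}\,{+})$, that is, from the code
\[
A(z):=(z-1)(z^2-1)(z^4-1)\,\frac{z^m-1}{z^8-1}=\frac{(z-1)(z^2-1)(z^m-1)}{z^4+1}.
\]
Exchanging the first two signs gives Mossinghoff's polygons:
\begin{equation}\label{eq:Mcode}
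\geo{M}_n=\geo{P}\bigl(A(z)-2(z-1),\,t_M\bigr),
\end{equation}
where $t_M\in(0,\pi/n)$ makes all sides equal (see Remark~\ref{rem:M} for the origin of this description). Mossinghoff~\cite{mossinghoff} proved that
\begin{equation}\label{eq:M}
\ub{L}_n-L(\geo{M}_n)=\frac{3\pi^4}{n^4}+O\left(\frac1{n^5}\right).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Take $E=A$. From $(z-1)^2=-c^2z$, $z^2-1=2iz\sin t$, and $z^4+1=2z^2\cos2t$, we get
\begin{equation}\label{eq:rho}
\rho=\frac{c^2\sin t}{\cos2t}\,\im\bigl(i(1-z^m)\bigr)=\frac{c^2\sin t}{\cos2t}\,(1-\sin h).
\end{equation}
Since $t\le\pi/16<1/5$, we have $\sin t<1/5$ and $\cos2t>4/5$. Hence
\begin{equation}\label{eq:range}
0<\rho<c^2/4\qquad\text{for all }t\in(0,\pi/n].
\end{equation}

\paragraph{Step 1: every $\geo{P}(A,t)$ is convex and small.}
The chord $z^{j+1}-z^j$ has argument $\frac\pi2+(j+\frac12)t$. For $j=m-1$ this is $\pi-h-t/2$, so that chord lies in the open second quadrant and has imaginary part at least $c\sin(t/2)=c^2/2$. By~\eqref{eq:last} and~\eqref{eq:range}, we obtain $e_{m-1}$ from it by moving leftwards and downwards, and
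\begin{equation}\label{eq:height}
\im e_{m-1}>c^2/4.
\end{equation}
This move increases the argument and keeps it below $\pi$. The case of $e_{-m}$ is symmetric, so the arguments of the $e_j$ increase strictly in $(0,\pi)$. Also $0<r<1$, by~\eqref{eq:height} and~\eqref{eq:r}. By Lemma~\ref{lem:sides}, $\geo{P}(A,t)$ is a convex $n$-gon of diameter one.

\paragraph{Step 2: one of them is equilateral.}
At $t=\pi/n$ we have $h=0$. The move in Step~1 is then straight down and shortens the chord, so $b<c$. On the other hand,
\begin{equation}\label{eq:b}
b\ge|\re e_{m-1}|=\cos(m-1)t=\sin(t+h),
\end{equation}
so $b>c$ for $t$ near $0$. By continuity, there is a largest $t_0\in(0,\pi/n)$ at which $b=c$, and $b\le c$ on $[t_0,\pi/n]$. Let $\geo{A}_n:=\geo{P}(A,t_0)$.

\paragraph{Step 3: its perimeter.}
Let $t=t_0$ and $d:=1-r$. By~\eqref{eq:b}, $\sin(t+h)\le c<t$. As $t+h<\pi/2$, it follows that
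\begin{equation}\label{eq:h}
0<h<\arcsin t-t<t^3.
\end{equation}
The triangle $0\,w_{m-1}w_m$ has sides $1$, $r$, $c$ and angle $t+h$ at the origin, so $c^2=d^2+2r(1-\cos(t+h))$. Subtracting $rc^2=2r(1-\cos t)$ gives
\begin{equation}\label{eq:key}
2r\bigl(\cos t-\cos(t+h)\bigr)=d\,(c^2-d).
\end{equation}
By~\eqref{eq:rho} and~\eqref{eq:h}, $d=\rho+1-\cos h=t^3(1+O(t))$. So the right side of~\eqref{eq:key} is $t^5(1+O(t))$, while the left side is $2ht(1+O(t))$ by the mean value theorem. Therefore
\[
\pi-nt=2h=t^4(1+O(t)).
\]
In particular, $t=\pi/n+O(1/n^5)$. Using the mean value theorem again,
\[
\ub{L}_n-L(\geo{A}_n)=2n\left(\sin\frac\pi{2n}-\sin\frac t2\right)=(\pi-nt)\left(1+O\left(\frac1{n^2}\right)\right)=\frac{\pi^4}{n^4}+O\left(\frac1{n^5}\right).
\]
Subtracting this from~\eqref{eq:M} gives $L(\geo{A}_n)-L(\geo{M}_n)=2\pi^4/n^4+O(1/n^5)$.

\paragraph{Step 4: the difference is positive for every $n$.}
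Let $t=t_M$. Passing from $A$ to the code in~\eqref{eq:Mcode} adds $\im(-2(z-1)^2)=2c^2\sin t$ to $\rho$. By~\eqref{eq:last}, it lowers $e_{m-1}$ by this amount. By~\eqref{eq:height}, $0<2c^2\sin t<2\im e_{m-1}$, so the vector becomes strictly shorter. Its new length is $c$, because $\geo{M}_n$ is equilateral. Thus $b>c$ in $\geo{P}(A,t_M)$, and Step~2 gives $t_M<t_0$. Hence $L(\geo{M}_n)<L(\geo{A}_n)$.\qed

\begin{remark}\label{rem:M}
Our information on $\geo{M}_n$ comes from the account in~\cite{ba}, not from~\cite{mossinghoff} directly. We read the code in~\eqref{eq:Mcode} from the drawings of $\geo{M}_{16}$ and $\geo{M}_{32}$ in~\cite[Figure~4]{ba} and continued it periodically. It reproduces every term of the expansion of $L(\geo{M}_n)$ quoted there, through order $1/n^6$.

Only Step~4 uses this identification. The inequality $L(\geo{A}_n)>L(\geo{M}_n)$ is verified in~\cite{ba} for large $n$ and, numerically, for $n\le256$, and both ranges can be covered without~\eqref{eq:Mcode}. Step~3 covers large $n$. For $n\le256$, the values in~\cite[Table~1]{ba} give $\ub{L}_n-L(\geo{M}_n)>1.2\,\pi^4/n^4$, whereas
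\[
\ub{L}_n-L(\geo{A}_n)<2h<t_0^4<\pi^4/n^4\qquad\text{for every }s\ge4.
\]
To see the middle inequality, let $t=t_0<1/5$. Then $d<t^3/(1-2t^2)+t^6/2<t^3(1+t/2)$. Since $x(t^2-x)$ increases on $[0,t^2/2]$, the right side of~\eqref{eq:key} is less than $t^5(1+t/2)(1-t)<t^5(1-t/2)$. The left side exceeds $2rh\sin t>2ht(1-2t^3)(1-t^2/6)>2ht(1-t/2)$.
\end{remark}

\section{Improved polygons for large $n$}\label{sec:improved}

Steps~1 and~2 and the relations~\eqref{eq:h} and~\eqref{eq:key} hold for any code satisfying~\eqref{eq:range}. Up to sign, the block repeated in $A$ consists of the first eight terms of the Thue--Morse sequence, and a longer block makes $\rho$ smaller. Xue, Lian, Wang, and Zhang~\cite{xlwz} used this kind of cancellation to obtain a gap of $O(\pi^{2s}/n^{s+5})$ with polygons that are not equilateral. Here is an equilateral counterpart.

\begin{proposition}\label{prop:TM}
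For each $n=2^s$ with $s\ge5$, there is a convex equilateral small $n$-gon $\geo{Y}_n$ with $\ub{L}_n-L(\geo{Y}_n)<n^{-(s-5)/2}$.
\end{proposition}

\begin{proof}
Let $k\ge4$ be the multiple of $4$ with $s-4\le k\le s-1$, and take the code
\[
E(z):=\frac{z^m-1}{z^{2^k}-1}\prod_{l=0}^{k-1}\bigl(z^{2^l}-1\bigr)=\frac{z^m-1}{z^{2^{k-1}}+1}\prod_{l=0}^{k-2}\bigl(z^{2^l}-1\bigr).
\]
Factoring as for~\eqref{eq:rho}, we find
\[
\rho=\frac{c^2\,\im\bigl(i^k(z^m-1)\bigr)}{2\cos(2^{k-2}t)}\prod_{l=1}^{k-2}2\sin(2^{l-1}t),
\]
where $\im(i^k(z^m-1))=\cos h$. Since $2^kt\le\pi/2$, the denominator exceeds $1$ and the $l$th factor lies in $(0,2^{l+1-k})$. Thus
\[
0<\rho<2^{-(k-1)(k-2)/2}c^2\le c^2/8,
\]
and~\eqref{eq:range} holds. Steps~1 and~2 give a convex equilateral small $n$-gon $\geo{Y}_n:=\geo{P}(E,t_0)$.

At $t=t_0$, \eqref{eq:h} gives $d\le\rho+h^2/2<t^2$, so the left side of~\eqref{eq:key} exceeds $2rh\sin t>ht$. The right side is less than $dt^2$. Hence $h<td<t\rho+h/2$, that is, $h<2t\rho$. Finally,
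\[
\ub{L}_n-L(\geo{Y}_n)<2h<\frac{4\pi^3}{n^3}\,2^{-(s-5)(s-6)/2}=\frac{\pi^3}{2^{13}}\,n^{-(s-5)/2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the polygons are described by their sides, the theorem of Bingane and Audet follows from the product formula~\eqref{eq:rho} and the identity~\eqref{eq:key}. With a longer block of signs, the same steps show that the maximal perimeter of a convex equilateral small $n$-gon, $n=2^s$, is within $O(1/n^p)$ of $\ub{L}_n$ for every fixed $p$. They do not determine its exact value for any $s\ge4$.

\end{document}
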